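# Which Runge-Kutta-Type Methods Regularize Nonlinear Ill-Posed Problems? Equivalence Theorems for Small Tangential Cone Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the Runge-Kutta-type iterations which, stopped by the discrepancy principle, regularize nonlinear ill-posed problems for all step sizes that are bounded away from zero and grow by at most a factor $q>1$ per step. We assume a continuous bounded derivative, the tangential cone condition with a small constant, and an initial guess close to a solution. The answer is the same as for linear problems: the modulus of the stability function must be less than $1$ on the negative half-axis and less than $q^{-1/2}$ at infinity.

Sufficiency follows from a general theorem. Under the same assumptions, every time stepping scheme that is energy stable for a scalar linear test equation is regularizing, provided the discrepancy parameter exceeds a constant of the scheme. This applies to damped Runge-Kutta-type methods, to multistep methods and, under a compactness assumption, to fully implicit methods. We also prove a converse for explicit schemes, exact data, and operators composed of an injective linear map and a map close to the identity. There, convergence is equivalent to consistency together with a weighted energy inequality.

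*Keywords:* Nonlinear ill-posed problems, Runge-Kutta methods, Tangential cone condition, Energy stability, Discrepancy principle

*AMS Classification:* 65J15, 65J20, 65L20, 47J06

## 1. Introduction

Throughout, $X$ and $Y$ are real Hilbert spaces and $F:\mathcal D(F)\subset X\to Y$ is Fréchet differentiable. We want to solve the ill-posed equation

$$F(w)=g\quad\text{from data } g^\varepsilon \text{ with } \|g^\varepsilon-g\|\le\varepsilon. \tag{1}$$

Asymptotical regularization [21] follows the flow $\dot w=F'(w)^*(g^\varepsilon-F(w))$ up to a finite time. For linear problems its discretization by Runge-Kutta (RK) methods is studied in [19]. For nonlinear problems, an RK step with coefficients $(A,b)$ for the linearized problem gives the iteration

$$w_{k+1}=w_k+\tau_kb^T(I+\tau_kAS_k^*S_k)^{-1}\mathbf 1S_k^*(g^\varepsilon-F(w_k)),\qquad S_k=F'(w_k), \tag{2}$$

of Böckmann and Pornsawad [2]. Here $\mathbf 1$ is the vector of ones. Following [20], a damping term is added in [17]:

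$$w_{k+1}=w_k+\tau_kb^T(I+\tau_kAS_k^*S_k)^{-1}\mathbf 1S_k^*(g^\varepsilon-F(w_k))-\alpha_k(w_k-\zeta), \tag{3}$$

with $\alpha_k=1/\tau_k$. The discrepancy principle stops at the first index $k_*$ with

$$\|F(w_{k_*})-g^\varepsilon\|\le\lambda\varepsilon, \tag{4}$$

and the standard restriction on the nonlinearity is the tangential cone condition [6]

$$\|F(\tilde w)-F(w)-F'(w)(\tilde w-w)\|\le\eta\|F(\tilde w)-F(w)\|. \tag{5}$$

Implicit methods are attractive because they allow growing steps, and the computations in [17] use $\tau_k=k^2/2$. The convergence analysis there does not cover this choice. It assumes bounded steps in the noise free case, and it requires $\|F(\zeta)-g^\varepsilon\|=O(\varepsilon)$.

Proofs under (5) alone usually show that the error decreases up to summable terms. This is enforced by bounding the steps or by choosing the parameters adaptively, see [3, 5, 6, 7, 8, 10]. In [9] the iteration

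$$w_{k+1}=w_k+g_{1/\tau_k}(S_k^*S_k)S_k^*(g^\varepsilon-F(w_k))$$

is treated for geometric steps and filters $g_\alpha$ with nonnegative residual functions. The assumption there is the range invariance $F'(w)=Q(w,\tilde w)F'(\tilde w)$ with $\|Q(w,\tilde w)-I\|\le K\|w-\tilde w\|$. The sign condition already excludes the two-stage Radau method. Rates for RK-type methods under logarithmic source conditions are given in [18].

We ask which methods tolerate growing steps under (5), and how fast the steps may grow. Let

$$\inf_k\tau_k>0,\qquad \tau_{k+1}\le q\tau_k, \tag{6}$$

and let $R(x)=1-xb^T(I+xA)^{-1}\mathbf 1$ be the stability function evaluated at $-x$. Theorem 2 shows, for $q>1$ and small $\eta$, that (2) is locally regularizing for all steps (6) if and only if

$$|R(x)|<1\ \text{ for all }x>0\qquad\text{and}\qquad q\,R(\infty)^2<1. \tag{7}$$

Behind this is Theorem 1, which applies to general schemes with prescribed coefficients. For small $\eta$ it reduces the local nonlinear analysis to a scalar linear inequality, and the error need not decrease. Theorem 3 shows that, for explicit schemes, an inequality of this type is necessary.

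Some of the tools come from elsewhere. Nonlinear parabolic equations are treated by perturbing linear estimates in [12, 15], and gradient methods are viewed as linear systems with feedback in [14]. Theorem 3 is modeled on the equivalence theorem of [13], and its separation argument is the S-procedure of robust control [16].

Section 2 contains the convergence analysis of general schemes. Section 3 classifies the RK methods, Section 4 proves the converse, and Section 5 gives examples.

## 2. Convergence Analysis

Let $B=B_{2\rho}(w_0)\subset\mathcal D(F)$ be a closed ball. We assume that on $B$ the derivative $F'$ is continuous, $\|F'\|\le L$, and (5) holds with $\eta\le1/2$. Let $w_*$ be a solution with $\|w_*-w_0\|\le\rho$. Put $T=F'(w_*)$ and $n=g^\varepsilon-g$. By (5),

$$\tfrac12\|F(w)-g\|\le\|T(w-w_*)\|\le2\|F(w)-g\|,\qquad w\in B. \tag{8}$$

The steps satisfy (6) with some $q\ge1$, and $t_k=\sum_{j<k}\tau_j$. Products of Hilbert spaces carry the Euclidean product norm.

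**Schemes.** A scheme consists of real matrices $U_k\in\mathbb R^{r\times m}$ with $U_k\mathbf 1=\mathbf 1$ and $A_{kj}\in\mathbb R^{r\times r}$, $0\le j\le k$. From starting values $z\in X^m$ with $z_1=w_0$ it produces $W_k\in X^r$ by

$$W_k=U_kz-\sum_{j=0}^k\tau_jA_{kj}P_j,\qquad P_{k,i}=p(Z_{k,i},W_{k,i}),\qquad w_{k+1}=W_{k,r}, \tag{9}$$

where

$$p(v,w)=F'(v)^*\big(F(v)+F'(v)(w-v)-g^\varepsilon\big).$$

In the *linearized* version $Z_{k,i}=w_k$. In the *fully nonlinear* version $Z_{k,i}=W_{k,i}$. For the latter we assume either that all $A_{kk}$ vanish or that

$$\{F'(w)^*y:\ w\in B,\ \|y\|\le1\}\ \text{ is relatively compact.} \tag{10}$$

Nonlinear stage equations may have several solutions. We call $W_k$ *admissible* if

$$W_{k,i}\in B,\qquad\sqrt{\tau_k}\,\|F(Z_{k,i})-g^\varepsilon\|\le\rho,\qquad i=1,\dots,r. \tag{11}$$

A *run* is any finite or infinite sequence of admissible solutions of (9).

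**Energy stability.** For $0\le\sigma\le L$, $z\in\mathbb R^m$ and $d_j,\xi_j\in\mathbb R^r$ consider the scalar test equation

$$u_k=U_kz-\sum_{j=0}^k\tau_jA_{kj}(\sigma^2u_j+\sigma d_j+\xi_j). \tag{12}$$

The scheme is *energy stable* if the following three conditions hold.

- The matrices $I+\tau_k\sigma^2A_{kk}$ are invertible for $0\le\sigma\le L$.
- The limits $\lim_kU_k$ and $\lim_kA_{kj}$ exist for each $j$.
- There is $M\ge1$ such that, for all $\sigma,z,d,\xi$ and $N$,

$$\max\Big\{\max_{k<N}|u_k|,\Big(\sum_{k<N}\tau_k\sigma^2|u_k|^2\Big)^{1/2}\Big\}\le M\Big(|z|+\Big(\sum_{k<N}\tau_k|d_k|^2\Big)^{1/2}+\sum_{k<N}\tau_k|\xi_k|\Big). \tag{13}$$

Let $\varrho_k(\sigma)$ solve (12) with $z=\mathbf 1$ and $d=\xi=0$, and put $\kappa=\sup_{k,\sigma}|\varrho_{k,r}(\sigma)|$. Then $1\le\kappa\le M\sqrt m$. For the rest of this section the scheme is energy stable and $\lambda>\kappa$. The letter $C$ denotes constants that depend only on $M,q,r,m,\lambda,\kappa$.

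We write $V=\mathcal L(z,f)$ for the solution of the linear system

$$V_k=U_kz-\sum_{j=0}^k\tau_jA_{kj}(T^*TV_j+f_j), \tag{14}$$

and $[V]_N$ for the larger of $\sup_{k<N}\|V_k\|$ and $(\sum_{k<N}\tau_k\|TV_k\|^2)^{1/2}$. If $f_k=T^*d_k+\xi_k$, the spectral theorem gives

$$[\mathcal L(z,f)]_N\le M\Big(\|z\|+\Big(\sum_{k<N}\tau_k\|d_k\|^2\Big)^{1/2}+\sum_{k<N}\tau_k\|\xi_k\|\Big), \tag{15}$$

see the Appendix. The first proposition shows that the nonlinearity produces just these two kinds of forcing.

**Proposition 1.** Let $v,w\in B$, $\mu=\|T(v-w_*)\|$ and $\nu=\|T(w-w_*)\|$. Then $p(v,w)=T^*(T(w-w_*)-n+d)+\xi$ with

$$\|d\|\le42\eta(\mu+\nu+\varepsilon),\qquad\|\xi\|\le28\eta\rho^{-1}\mu(\mu+\nu+\varepsilon). \tag{16}$$

*Proof.* Put $S=F'(v)$. Let $\|h\|=\rho$ and $\tilde w=w_*+h\in B$. Since $Sh=S(\tilde w-v)-S(w_*-v)$, two applications of (5) give

$$\|Sh-(F(\tilde w)-g)\|\le\eta\|F(\tilde w)-g\|+2\eta\|F(v)-g\|.$$

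A third gives $\|Th-(F(\tilde w)-g)\|\le\eta\|F(\tilde w)-g\|$. By (8) and homogeneity,

$$\|(S-T)h\|\le4\eta\big(\|Th\|+\rho^{-1}\mu\|h\|\big)\qquad\text{for all }h\in X. \tag{17}$$

Let $\ell=F(v)+S(w-v)-g^\varepsilon$. Then

$$\ell-T(w-w_*)+n=\big(F(v)-g-S(v-w_*)\big)+(S-T)(w-w_*).$$

As $\|w-w_*\|\le3\rho$, this has norm at most $\eta(4\nu+14\mu)$. In particular $\|\ell\|\le3\nu+7\mu+\varepsilon$.

By (17), the functional $(Th,h)\mapsto\langle(S-T)h,\ell\rangle$ on a subspace of $Y\times X$ is dominated by the seminorm $(y,h)\mapsto4\eta\|\ell\|(\|y\|+\rho^{-1}\mu\|h\|)$. The Hahn-Banach theorem yields

$$(S-T)^*\ell=T^*d'+\xi,\qquad\|d'\|\le4\eta\|\ell\|,\qquad\|\xi\|\le4\eta\rho^{-1}\mu\|\ell\|.$$

Since $p(v,w)=S^*\ell$, the claim holds with $d=\ell-T(w-w_*)+n+d'$. □

Conditions of the form (17) are imposed as assumptions in [1, 11]. Here (17) is a consequence of (5).

Next we split off the linear response to the noise, $G=\mathcal L(0,-\mathbf 1T^*n)$. The sequence $\mathbf 1n-TG_k$ solves (14) with $TT^*$ in place of $T^*T$, starting values $\mathbf 1n$ and no forcing. Hence it equals $\varrho_k((TT^*)^{1/2})n$. Together with (15) this gives

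$$\|G_k\|\le M\sqrt{r\,t_{k+1}}\,\varepsilon,\qquad\|TG_k\|\le C\varepsilon,\qquad\|TG_{k,r}-n\|\le\kappa\varepsilon. \tag{18}$$

Define

$$V_k=W_k-\mathbf 1w_*-G_k,\qquad f_k=P_k-T^*T(W_k-\mathbf 1w_*)+\mathbf 1T^*n.$$

Then (9) is equivalent to

$$V=\mathcal L(z-\mathbf 1w_*,f). \tag{19}$$

Finally, put $D=(1+\sqrt{\tau_0}L)\|z-\mathbf 1w_*\|$, $y_k=\sqrt{\tau_k}\|TV_k\|$ and $y_{-1}=D$.

**Proposition 2.** There are $\eta_0,c_0>0$, depending only on $M,q,r,m,\lambda,\kappa$, such that the following holds for $\eta\le\eta_0$ and $D\le c_0\rho$. Let $N\ge0$, let $W_0,\dots,W_{N-1}$ be a run, and suppose that $\|F(w_k)-g^\varepsilon\|\ge\lambda\varepsilon$ for $0\le k\le N$. Then (9) has an admissible solution $W_N$, and every admissible solution satisfies $[V]_{N+1}\le2MD$.

*Proof.* We take $c_0\le1$. For $k\le N$, (6) and (18) give

$$\sqrt{\tau_k}\,\|T(w_k-w_*)-n\|\le\sqrt q\,y_{k-1}+\kappa\sqrt{\tau_k}\,\varepsilon.$$

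By (5) and (8),

$$\lambda\varepsilon\le\|F(w_k)-g^\varepsilon\|\le(1+2\eta)\|T(w_k-w_*)-n\|+2\eta\varepsilon.$$

Let $4\eta_0(\kappa+1)\le\lambda-\kappa$ and $\mu_k=\max_i\|T(Z_{k,i}-w_*)\|$. These two inequalities and (18) imply

$$\sqrt{\tau_k}\,\varepsilon\le Cy_{k-1},\qquad\sqrt{\tau_k}\big(\mu_k+\|T(W_k-\mathbf 1w_*)\|\big)\le C(y_{k-1}+y_k). \tag{20}$$

Proposition 1 now gives $f_k=T^*d_k+\xi_k$ with

$$\sqrt{\tau_k}\|d_k\|\le C\eta(y_{k-1}+y_k),\qquad\tau_k\|\xi_k\|\le C\eta\,\frac{\sqrt{\tau_k}\,\mu_k}{\rho}\,(y_{k-1}+y_k). \tag{21}$$

For $k=N$ these estimates hold for every $W_N\in B^r$, whether or not it solves (9).

By induction we may assume $[V]_N\le2MD$, which is void for $N=0$. Then (20) gives $\varepsilon^2t_{N+1}\le CD^2$, so $\|G_N\|\le CD$. Let

$$\mathcal K=\{V'\in X^r:\ \|V'\|\le2MD,\ \sqrt{\tau_N}\|TV'\|\le2MD\}.$$

If $c_0$ is small, (8) and (20) show that the trial vector $W'=\mathbf 1w_*+G_N+V'$ is admissible for every $V'\in\mathcal K$.

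Now let $W'$ be any admissible trial vector. Compute $f_N$ from it, and let $\Psi(V')$ be the entry with index $N$ of $\mathcal L(z-\mathbf 1w_*,f)$. By (19), $W'$ solves (9) if and only if $V'=\Psi(V')$.

By (8), (11) and (20) we have $\sqrt{\tau_N}\mu_N\le C\rho$. For the earlier indices, (20) and (21) give $\sum_{k<N}\tau_k\|\xi_k\|\le C\eta D^2/\rho\le C\eta D$. Thus (15) yields

$$[(V_0,\dots,V_{N-1},\Psi(V'))]_{N+1}\le MD+C_1\eta\big(D+\sqrt{\tau_N}\|TV'\|\big). \tag{22}$$

Choose $\eta_0$ with $C_1\eta_0(1+2M)\le M$. Then (22) shows that $\Psi(\mathcal K)\subset\mathcal K$. For an admissible fixed point, absorbing the last term gives $[V]_{N+1}\le2MD$.

It remains to find a fixed point in $\mathcal K$. In the linearized version, and also if $A_{NN}=0$, the map $\Psi$ is affine and continuous, hence weakly continuous. As $\mathcal K$ is convex and weakly compact, the Schauder-Tychonoff theorem applies. Under (10), $\Psi$ is continuous and $\Psi(\mathcal K)$ is relatively compact, so Schauder's theorem applies. □

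In the linearized version, and if $A_{kk}=0$, the solution of (9) is unique. It is then automatically admissible.

**Proposition 3.** Let $\varepsilon=0$, $\eta\le\eta_0$ and $D\le c_0\rho$. Every run can be continued indefinitely. For every infinite run, $\sum_k\tau_k\|F(w_k)-g\|^2\le CD^2$ and $w_k$ converges to a solution of (1).

*Proof.* Proposition 2 applies for all $N$, so $[V]_\infty\le2MD$. Since $G=0$, the residual bound follows from (6) and (8). By (20) and (21), the series $\sum\tau_k\|d_k\|^2$ and $\sum\tau_k\|\xi_k\|$ converge.

Let $H^l$ be the right-hand side of (19) with $f_k$ replaced by $0$ for $k\ge l$. By (15), $[V-H^l]_\infty\to0$ as $l\to\infty$. Each sequence $(H_k^l)_k$ converges, see the Appendix. Therefore $V_k$ converges, and so does $w_k$. The limit is a solution because $\inf\tau_k>0$. □

**Theorem 1.** Let $F'$ be continuous and bounded by $L$ on $B$, and let (5) and (6) hold. Let the scheme be energy stable and $\lambda>\kappa$. If the scheme is fully nonlinear and some $A_{kk}\ne0$, assume (10). There are $\eta_0,c_0>0$, depending only on $M,q,r,m,\lambda,\kappa$, such that the following holds for $\eta\le\eta_0$ and $D\le c_0\rho$.

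(i) For exact data, infinite runs exist and each converges to a solution.

(ii) For $\varepsilon>0$, every run can be continued until (4) holds, and $t_{k_*}\le CD^2\varepsilon^{-2}$.

(iii) For $\varepsilon_i\to0$ and any corresponding runs, $\varepsilon_i^2t_{k_*}\to0$, and every subsequence of the stopped iterates has a subsequence converging in norm to a solution. If $w_*$ is the only solution in $B$, the stopped iterates converge to $w_*$.

*Proof.* Part (i) is Proposition 3. Part (ii) follows from Proposition 2 and the first inequality in (20).

For (iii), mark the noisy quantities by $i$ and let $N_i$ be the stopping indices. It suffices to prove both limits along a subsequence of any given subsequence. We may assume that $N_i\to N\le\infty$.

We may also assume that $W_k^i\to W_k$ for each $k<N$. In the linearized and explicit cases this follows from continuity, and under (10) from a diagonal argument. The limit is a run for exact data, and $f_k^i\to f_k$. If $N<\infty$, then $w_N^i\to w_N$, and $F(w_N)=g$ by (4). Both claims follow.

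Let $N=\infty$. For $l\ge1$ put

$$x_i=[V^i-V]_{N_i},\qquad Y_l=\Big(\sum_{k\ge l-1}y_k^2\Big)^{1/2},\qquad Y_l^i=\Big(\sum_{l-1\le k<N_i}(y_k^i)^2\Big)^{1/2}.$$

Then $Y_l^i\le Y_l+x_i$, and both $Y_l$ and $Y_l^i$ are at most $2M\rho$. Apply (15) to $V^i-V=\mathcal L(0,f^i-f)$. For $k<l$ we treat $f_k^i-f_k$ as a $\xi$-term, and for $k\ge l$ we use (20) and (21) for both runs. This gives

$$x_i\le M\sum_{k<l}\tau_k\|f_k^i-f_k\|+C_2\eta(2Y_l+x_i).$$

If $C_2\eta_0\le1/2$, then $\limsup_ix_i\le2Y_l$ for every $l$. Since $Y_l\to0$, we get $x_i\to0$.

By (20), $\varepsilon_i^2t_{N_i}\le\varepsilon_i^2t_l+C(Y_l+x_i)^2$, so $\varepsilon_i^2t_{N_i}\to0$. Finally, (18) gives

$$\|w^i_{N_i}-w_{N_i}\|\le x_i+M\sqrt{r\,t_{N_i}}\,\varepsilon_i\to0,$$

and $w_{N_i}$ converges to a solution by (i). □

## 3. Stability Analysis of Runge-Kutta Methods

Let $(A,b)$ be an $s$-stage RK method such that $b^T\mathbf 1=1$ and $I+xA$ is invertible for $x\ge0$. We allow $R(\infty)=\pm\infty$. With stages $\hat W_k\in X^s$ and the corresponding values $\hat P_k$ of $p$, a damped step reads

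$$\hat W_k=\mathbf 1w_k-\tau_kA\hat P_k,\qquad w_{k+1}=w_k-\tau_kb^T\hat P_k-\alpha_k(w_k-\zeta). \tag{23}$$

Unrolling the recursion gives a scheme (9) with $z=(w_0,\zeta)$ and $W_k=(\hat W_k,w_{k+1})$. In the linearized version $\hat P_k=(I+\tau_kAS_k^*S_k)^{-1}\mathbf 1S_k^*(F(w_k)-g^\varepsilon)$, so (23) is (3).

We use the conditions

$$\alpha_k\ge0,\qquad\sum_k(\alpha_k+\tau_k\alpha_k^2)<\infty, \tag{24}$$

$$\sup_{x\ge0}\big(|(I+xA)^{-1}|+x\,|b^T(I+xA)^{-1}|\big)<\infty. \tag{25}$$

For $\alpha_k=1/\tau_k$, condition (24) means $\sum1/\tau_k<\infty$. Condition (25) holds whenever $A$ is invertible.

**Proposition 4.** Under (6), (7), (24) and (25), the scheme (23) is energy stable for every $L$. The constant $M$ depends only on $(A,b)$, $q$ and upper bounds for $\tau_0L^2$ and $\sum_k\beta_k$, where $\beta_k=\alpha_k+L^2\tau_k\alpha_k^2$. If $2\alpha_k\le1+\inf_{x\ge0}R(x)$ for all $k$, then $\kappa=1$.

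*Proof.* Here $C$ depends on the quantities listed for $M$. The invertibility condition holds by assumption. The coefficients converge because the products $\prod_k(1-\alpha_k)$ do.

By (7) there are $\theta\in(0,1]$ and $\bar x$ with $R^2\le1/q-\theta$ on $[\bar x,\infty)$. Since $R(0)=1$ and $R'(0)=-1$, there is $c\in(0,1]$ with $1-R(x)^2\ge2cx$ on $[0,\bar x]$. With $\gamma=c\theta$ we obtain on both intervals

$$(1+cx)R(x)^2+\gamma x\le1+cx/q. \tag{26}$$

In (12) write $u_k=(\hat u_k,e_{k+1})$, $e_0=z_1$ and $x_k=\tau_k\sigma^2$. Let $\hat f_k$ consist of the first $s$ components of $\sigma d_k+\xi_k$. Then

$$\hat u_k=(I+x_kA)^{-1}(\mathbf 1e_k-\tau_kA\hat f_k),\qquad e_{k+1}=R(x_k)e_k+h_k,$$

where

$$h_k=-\tau_kb^T(I+x_kA)^{-1}\hat f_k-\alpha_k(e_k-z_2).$$

By (25), both $b^T(I+xA)^{-1}$ and $(I+xA)^{-1}A$ have norm at most $C/(1+x)$. Put

$$\delta_k=C\sqrt{\tau_k}|d_k|+\sqrt{x_k}\,\alpha_k|e_k-z_2|,\qquad\chi_k=C\tau_k|\xi_k|+\alpha_k|e_k-z_2|.$$

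It follows that

$$|h_k|\le\frac{\sqrt{x_k}\,\delta_k+\chi_k}{1+x_k},\qquad|u_k|\le C|e_k|+C\,\frac{\sqrt{x_k}\,\delta_k+\chi_k}{1+x_k}. \tag{27}$$

Let $v_k=(1+cx_k/q)e_k^2$. By (6), $v_{k+1}\le(1+cx_k)e_{k+1}^2$. Hence (26) and (27) give

$$\begin{aligned}v_{k+1}&\le v_k-\gamma x_ke_k^2+2|e_k|(\sqrt{x_k}\,\delta_k+\chi_k)+\delta_k^2+\chi_k^2\\&\le v_k-\tfrac\gamma2x_ke_k^2+(1+\tfrac2\gamma)\delta_k^2+2|e_k|\chi_k+\chi_k^2.\end{aligned}$$

Let $\Theta$ be the bracket on the right of (13), and let $v^*=\max_{k\le N}v_k$. Summation yields, for $l\le N$,

$$v_l+\frac\gamma2\sum_{k<l}x_ke_k^2\le C\big(\Theta^2+\Theta\sqrt{v^*}\big)+C\sum_{k<l}\beta_kv_k.$$

Gronwall's lemma gives $v^*\le C(\Theta^2+\Theta\sqrt{v^*})$, so $v^*\le C\Theta^2$. Consequently

$$\sum_{k<N}(x_ke_k^2+\delta_k^2+\chi_k^2)\le C\Theta^2.$$

Now (13) follows from the second inequality in (27).

For $z=\mathbf 1$ and no forcing, $e_{k+1}=(R(x_k)-\alpha_k)e_k+\alpha_k$. The last hypothesis gives $|R(x_k)-\alpha_k|\le1-\alpha_k$. Thus $|e_k|\le1$ and $\kappa=1$. □

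**Proposition 5.** Let $q>1$ and suppose that (7) fails. Then there are steps satisfying (6), an injective compact linear $F$, an element $g$ and an initial guess with the following property. For every $\lambda>1$ there are data with $\varepsilon_j\to0$ for which (2), stopped by (4), either never stops or stops at a distance from the solution that is bounded away from zero.

*Proof.* We take $X=Y=\ell^2$, a positive diagonal operator $F$, and $g=w_*=0$. The initial guess $w_0$ is a unit eigenvector with eigenvalue $1$.

If $|R(x)|\ge1$ for some $x>0$, take $\tau_k=x$ and $g^\varepsilon=0$. The residual is $|R(x)|^k\ge1$, so the iteration never stops when $\lambda\varepsilon<1$.

Otherwise $|R|<1$ on $(0,\infty)$ and $q^{-1/2}\le|R(\infty)|\le1$. Take $\tau_k=\tau_0q^k$, where $\tau_0>0$ exceeds all real zeros of $R$. Since $R(x)=R(\infty)(1+O(1/x))$, there is $c>0$ with

$$\prod_{i<k}|R(\tau_i)|\ge c\,q^{-k/2}\qquad\text{for all }k.$$

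Complete $w_0$ to an orthonormal basis by $\varphi_0,\varphi_1,\dots$ and put $F\varphi_j=\tau_j^{-1/2}\varphi_j$. Let $\varepsilon_j=cq^{-j/2}/(2\lambda)$ and $g^{\varepsilon_j}=\varepsilon_j\varphi_j$.

For $k\le j$ the component of the residual along $w_0$ has modulus at least $2\lambda\varepsilon_j$, so $k_*>j$. For every $k>j$,

$$\langle w_k,\varphi_j\rangle=\varepsilon_j\sqrt{\tau_j}\Big(1-\prod_{i<k}R(\tau_i/\tau_j)\Big)\ge\frac{c\sqrt{\tau_0}}{2\lambda}\,(1-|R(1)|).$$

This positive lower bound does not depend on $j$. □

**Theorem 2.** Let $b^T\mathbf 1=1$, let $I+xA$ be invertible for $x\ge0$, and let $q>1$. The following are equivalent.

(a) Condition (7) holds.

(b) For all steps (6) and every injective compact linear $F$, there is $\lambda>1$ such that (2), stopped by (4), is a regularization method. That is, for all $w_0$ and $w_*$ it terminates, and $w_{k_*}\to w_*$ as $\varepsilon\to0$.

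(c) For all steps (6), all $L>0$ and all $\lambda>1$ there are $\eta_0,c_1>0$ with the following property. Suppose that on $B_{2\rho}(w_0)$ the derivative $F'$ is continuous, $\|F'\|\le L$ and (5) holds with $\eta\le\eta_0$, and that (1) has a solution within distance $c_1\rho$ of $w_0$. Then the exact data iterates of (2) converge to a solution $w_\infty$. For noisy data $k_*$ is finite, and $w_{k_*}\to w_\infty$ and $t_{k_*}=o(\varepsilon^{-2})$ as $\varepsilon\to0$.

Moreover, under (6), (7) and (24), Theorem 1 applies to the modified iteration (3). If (10) and (25) also hold, it applies to the fully nonlinear method (23).

*Proof.* Proposition 5 shows that (b) implies (a). A linear operator satisfies (5) with $\eta=0$ on every ball, so (c) implies (b).

Assume (a). The iterations (2) and (3) depend on $(A,b)$ only through $\phi(x)=(1-R(x))/x$. This real rational function has no pole in $[0,\infty)$, and $\phi(0)=1$, $\phi(\infty)=0$. Hence $\phi(x)=c^T(xI-J)^{-1}e$ for some vectors $c,e$, where $J$ is the companion matrix of its reduced denominator. With $A'=-J^{-1}$ we get $\phi(x)=c^T(I+xA')^{-1}A'e$, and a change of basis turns $A'e$ into $\mathbf 1$. So for (2) and (3) we may assume that $A$ is invertible, and then (25) holds.

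Proposition 4 now gives the last two assertions. For (2) we take $\alpha_k=0$ and $\zeta=w_0$, so that $\kappa=1$. The exact run is unique, and it is constant once it reaches a solution. Therefore every subsequential limit in the proof of Theorem 1(iii) equals $w_\infty$. This proves (c). □

For $\tau_k=\tau_0q^k$, statement (c) gives $k_*\le2\log_q(1/\varepsilon)+O(1)$.

## 4. Necessity of an Energy Inequality

For general schemes, convergence on linear problems does not imply convergence under (5). To see what is missing, consider exact data and an arbitrary explicit scheme

$$w_k=w_0-\sum_{j<k}a_{kj}F'(w_j)^*(F(w_j)-g),\qquad a_{k,k-1}\ne0. \tag{28}$$

Fix $L>0$. For $0<\eta<1$ let $\mathcal F_\eta$ be the class of operators, between any real Hilbert spaces, of the form

$$F(w)=g+\Phi(T(w-w_*)).$$

Here $T$ is linear and injective with $\|T\|\le L$, and $\Phi\in C^1(Y,Y)$ satisfies $\Phi(0)=0$, $\Phi'(0)=I$ and $\|\Phi'-I\|\le\eta$. These operators satisfy (5) globally with constant $2\eta/(1-\eta)$.

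For $0<\sigma\le L$ the test equation is

$$u_k=z-\sum_{j<k}a_{kj}(\sigma^2u_j+\sigma d_j). \tag{29}$$

We call the scheme *consistent* if $u_k\to0$ whenever only finitely many $d_j$ are nonzero. We call it *stable* if there is $M\ge1$ such that for every $N\ge1$ there are weights $\omega_0,\dots,\omega_{N-1}\ge0$ with

$$u_N^2+\sum_{j<N}\omega_j\sigma^2u_j^2\le M^2\Big(z^2+\sum_{j<N}\omega_jd_j^2\Big)\qquad\text{for all }\sigma,z,d. \tag{30}$$

Again let $\varrho_k(\sigma)$ be the solution for $z=1$ and $d=0$. It is a polynomial in $\sigma^2$ of exact degree $k$. So we can fix $\sigma_0\in(0,L]$ such that the numbers $\varrho_k(\sigma_0)$ are nonzero and pairwise distinct.

**Proposition 6.** Suppose that $\varrho_k(\sigma_0)\to0$. Let $T$ be a diagonal matrix with entries in $(0,L]$. Let $u_k\in\mathbb R^p$ solve (29) with $T$ in place of $\sigma$ and finitely many nonzero $d_j$. For $c>0$ put

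$$\tilde T=T\oplus\sigma_0,\qquad\tilde u_k=(u_k,c\varrho_k(\sigma_0)).$$

If $\|d_j\|\le\theta\|\tilde T\tilde u_j\|$ for all $j$, where $0<\theta<1/3$, then $(\tilde u_k)$ is the sequence (28) for some $F\in\mathcal F_{3\theta}$ with $w_*=g=0$.

*Proof.* Put $y_j=\tilde T\tilde u_j$. The last coordinates of these points are distinct, nonzero and tend to zero. Hence, for small $\delta$, the finitely many closed balls $B_\delta(y_j)$ with $d_j\ne0$ are disjoint and contain neither $0$ nor any other $y_k$.

Let $\Delta_jh=\langle(d_j,0),h\rangle\,y_j/\|y_j\|^2$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi=1$ near $0$, $\varphi=0$ on $[1,\infty)$ and $|\varphi'|\le2$. Define

$$\Phi(y)=y+\sum_j\varphi(\|y-y_j\|/\delta)\,\Delta_j(y-y_j).$$

Then $\|\Phi'-I\|\le3\theta$, and $\Phi$ is the identity near $0$. For all $k$ we have $\Phi(y_k)=y_k$ and $\Phi'(y_k)^*y_k=y_k+(d_k,0)$. Thus $F=\Phi\circ\tilde T$ has the required iterates. □

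**Theorem 3.** For an explicit scheme (28) the following are equivalent.

(a) There is $\eta>0$ such that, for every $F\in\mathcal F_\eta$, the exact data iterates converge to $w_*$ for all $w_0$ in some neighborhood of $w_*$.

(b) The scheme is consistent and stable.

If (b) holds, one can take $\eta=1/(12M)$ and any $w_0$. If the scheme converges for the linear operators of the class but is not stable, then every $\mathcal F_\eta$ contains an operator whose iterates are unbounded for initial guesses arbitrarily close to $w_*$.

*Proof. Necessity.* Convergence for linear operators gives $\varrho_k(\sigma_0)\to0$, so Proposition 6 is available. Apply it with $\theta=\eta/3$ and large $c$ to a solution of (29) with finitely many nonzero $d_j$. This shows that (a) implies consistency.

Suppose that the scheme is not stable. Given $M\ge1$, choose $N$ for which no weights exist. Let $\mathcal C\subset\mathbb R^{N+1}$ be the convex cone generated by the vectors

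$$\big((\sigma^2u_j^2-M^2d_j^2)_{j<N},\ u_N^2-M^2z^2\big),$$

taken over all solutions of (29).

We claim that $\mathcal C$ meets the open positive orthant. Otherwise there is a nonzero vector $(\omega_0,\dots,\omega_N)\ge0$ whose inner product with every element of $\mathcal C$ is nonpositive. Testing with the solution $\varrho_k(\sigma_0)$ shows that $\omega_N>0$. Dividing by $\omega_N$ then gives weights for (30), a contradiction.

An element of $\mathcal C$ in the open orthant is a finite sum of generators. We arrange the corresponding solutions as the coordinates of one solution in $\mathbb R^p$ with a diagonal matrix $T$. Then

$$\|d_j\|<\|Tu_j\|/M\quad(j<N),\qquad\|u_N\|>M\|z\|,\qquad z=u_0\ne0.$$

Put $d_j=0$ for $j\ge N$. Take $M=4^i$, scale the solution so that $\|z\|=2^{-i}$, and apply Proposition 6 with $c=2^{-i}$. We obtain $F_i=\Phi_i\circ\tilde T_i$ with $\|\Phi_i'-I\|\le3\cdot4^{-i}$, and an initial guess of norm at most $2^{1-i}$ for which some iterate has norm at least $2^i$.

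Let $F$ be the orthogonal direct sum of the $F_i$ for $i\ge i_0$. The map $\bigoplus\Phi_i$ is $C^1$ because $\Phi_i'-I\to0$ uniformly. Hence $F\in\mathcal F_\eta$ for large $i_0$. The iteration decouples over the summands. Use the above initial guesses in the summands $i\ge i_1$ and zero in the others. The resulting initial guess tends to $0$ as $i_1\to\infty$, and its iterates are unbounded. This proves the last assertion and completes the proof that (a) implies (b).

*Sufficiency.* Let $F\in\mathcal F_\eta$ with $\eta=1/(12M)$, and assume $w_*=0$. Then

$$F'(w_j)^*(F(w_j)-g)=T^*(Tw_j+d_j),\qquad\|d_j\|\le\psi(\|Tw_j\|)\,\|Tw_j\|,$$

where $\psi(t)=3\sup_{\|y\|\le t}\|\Phi'(y)-I\|$. The function $\psi$ is nondecreasing, is at most $3\eta$, and tends to $0$ at $0$.

We split $d_j=\sum_{i\ge0}d_j^i$, and accordingly $w_k=\sum_{i\ge0}E_k^i$. Here $E^0$ solves the linear scheme with start $w_0$ and no forcing, and $E^{i+1}$ solves it with start $0$ and forcing $T^*d^i$.

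The splitting is defined by induction on $j$. The vectors $E_j^i$ depend only on earlier forcing and vanish for $i>j$. Put $m_i=\|TE_j^i\|$ and $\bar m=\sum_im_i\ge\|Tw_j\|$. If $\bar m=0$, set all $d_j^i=0$. Otherwise let $\iota$ be the first index with $\sum_{i\le\iota}m_i\ge\bar m/2$. Then $m'=\sum_{i\ge\iota}m_i\ge\bar m/2$. Set $d_j^i=(m_i/m')d_j$ for $i\ge\iota$ and $d_j^i=0$ for $i<\iota$. This choice gives

$$\|d_j^i\|\le2\,\psi\Big(2\sum_{l\le i}\|TE_j^l\|\Big)\|TE_j^i\|. \tag{31}$$

Fix $N$, and let $\|\cdot\|_\omega$ be the weighted $\ell^2$ seminorm from (30). By the spectral theorem, (30) holds with $T$ in place of $\sigma$. Since $2\psi\le1/(2M)$, induction on $i$ gives

$$\max\{\|E_N^i\|,\|TE^i\|_\omega\}\le2^{-i}M\|w_0\|.$$

It therefore suffices to show that $E_N^i\to0$ as $N\to\infty$ for each $i$.

Testing (30) with $\varrho_k(\sigma_0)$ gives $\omega_j\le M^2/(\sigma_0\varrho_j(\sigma_0))^2$, uniformly in $N$. Thus (30) provides a square integrable majorant in the spectral representation of any linear solution with finitely supported forcing. By consistency, injectivity of $T$ and dominated convergence, such a solution tends to zero. In particular $E_N^0\to0$.

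Suppose that $E^0,\dots,E^i$ tend to zero, and let $\delta>0$. By (31) there is $j_0$ with $\|d_j^i\|\le\delta\|TE_j^i\|$ for $j\ge j_0$. The forcing with $j<j_0$ contributes $o(1)$ to $E_N^{i+1}$. By (30), the rest contributes at most $\delta M^2\|w_0\|$. Hence $E_N^{i+1}\to0$. □

## 5. Examples

Table 1 evaluates (7) for standard methods. Their stability functions can be found in [4].

Table 1: Step ratios $q>1$ allowed by Theorem 2.

| Method | $\lvert R(\infty)\rvert$ | Allowed ratios |
|---|---|---|
| Levenberg-Marquardt, Radau IA and IIA, Lobatto IIIC | $0$ | all |
| One stage, $A=\theta\in(1/2,1)$ | $(1-\theta)/\theta$ | $q<\theta^2/(1-\theta)^2$ |
| A-stable two-stage SDIRK of order 3 | $\sqrt3-1$ | $q<1+\sqrt3/2$ |
| Implicit trapezoidal, Gauss | $1$ | none |
| Explicit methods | $\infty$ | none |

**Example 1.** The test problem of [17] is $F(w)=\exp(Kw)$ on $L^2[0,1]$, where the integral operator $K$ has a kernel bounded by $1$. We have $\|Kh\|_\infty\le\|h\|$ and $|e^u-1-u|\le|u|\,|e^u-1|$. Hence (5) holds on $B$ with $\eta=4\rho$. Condition (10) holds because $F'(w)^*y=K^*(F(w)y)$.

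Theorem 2 thus covers (3) for the Levenberg-Marquardt and Radau methods with $\tau_k=(k+1)^2/2$ and $\alpha_k=1/\tau_k$, and also their fully implicit versions. It requires $\lambda>\kappa$, and $w_0$ and $\zeta$ must lie in a neighborhood of $w_*$ that does not depend on $\varepsilon$.

**Example 2.** Let $a(y)=\sum a_iy^i=(1-y)\tilde a(y)$ and $\beta(y)=\sum\beta_iy^i$ be real polynomials with $\tilde a(1)=\beta(1)=1$. Consider the multistep method

$$\sum_ia_i(W_{k-i}-w_0)=-\tau\sum_i\beta_iP_{k-i}, \tag{32}$$

where terms with negative index are omitted. If $a_0\ne0$, this is a scheme (9) with $r=m=1$, and $A_{kj}$ is the coefficient of $y^{k-j}$ in $\beta/a$.

**Proposition 7.** Suppose that $\tilde a$ has no zero in $|y|\le1$, and that the same holds for $a+x\beta$ whenever $0<x\le\tau L^2$. Then (32) is energy stable.

*Proof.* Let $|y|\le1$ and $x=\tau\sigma^2$. We have

$$|1-y+x|\ge\frac{|1-y|+x}{\sqrt2},\qquad|a+x\beta-(1-y+x)|\le C|1-y|\,(|1-y|+x).$$

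Hence $|a+x\beta|\ge c(|1-y|+x)$ near $y=1$, and by compactness on the whole disc. It follows that $(a+x\beta)^{-1}-(1-y+x)^{-1}$ is uniformly bounded.

The Taylor coefficients $c_k$ of $(a+x\beta)^{-1}$ therefore satisfy $|c_k|\le C$. Parseval's identity gives $x\sum c_k^2\le C$. Also $|x/(a+x\beta)|\le C$. In terms of generating functions, (12) reads

$$u(y)=\frac{\tilde a(y)z-\tau\beta(y)(\sigma d(y)+\xi(y))}{a(y)+x\beta(y)}.$$

The first two bounds give (13) for the contributions of $z$ and $\xi$. For the contribution of $d$, the second bound and the Cauchy-Schwarz inequality control $\max|u_k|$, while the third bound and Parseval's identity control $x\sum|u_k|^2$. Finally, the coefficients of $\beta/a$ tend to $1$. □

Thus Theorem 1 applies, for small $\eta$, to the BDF methods of orders one to six with any constant step. It also applies to the heavy ball method

$$W_k=W_{k-1}+\gamma(W_{k-1}-W_{k-2})-hP_{k-1}$$

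for every constant momentum $0\le\gamma<1$, in the whole linear stability range $0<hL^2<2(1+\gamma)$.

**Example 3.** Let $L=1$ and consider the Chebyshev iteration

$$w_{k+1}=w_k+\tfrac k{k+2}(w_k-w_{k-1})-\tfrac{k+1}{k+2}F'(w_k)^*(F(w_k)-g).$$

Here $\varrho_k(\sigma)=\mathrm{Ch}_k(1-\sigma^2/2)/(k+1)$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial of the second kind. So the iteration converges for linear problems.

Suppose that it is stable. Apply (30) to the real and imaginary parts of the complex solution with $z=\sigma=1$ and $d_j=\mathrm iu_j/M$. This gives $|u_N|\le M$. But $u_N=\mathrm{Ch}_N((1-\mathrm i/M)/2)/(N+1)$ grows exponentially. By Theorem 3, the iteration can diverge under (5), however small $\eta$ is.

## 6. Conclusions

For a small tangential cone constant and a good initial guess, an RK-type iteration regularizes nonlinear problems for all steps (6), with $q>1$, exactly when it regularizes linear ones. The criterion is (7), so the Radau methods allow every step ratio and the trapezoidal rule allows no ratio above one. Other schemes can be treated by checking energy stability for the scalar equation (12).

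We have not determined the largest admissible $\eta$, and we prove no rates for the error. Theorem 3 is an exact characterization for the classes $\mathcal F_\eta$ only. For general schemes and all operators satisfying (5), a gap remains between the sufficient inequality (13) and the necessary inequality (30). The former contains the $\xi$-term and uses weights that do not depend on $N$.

## 7. Appendix

By the spectral theorem, $X$ can be identified with a space $L^2(\Omega)$ on which $|T|=(T^*T)^{1/2}$ is multiplication by a function $\sigma$ with values in $[0,L]$. The polar decomposition gives $T^*d=|T|\tilde d$ with $\|\tilde d\|\le\|d\|$. Thus (14) is (12) at almost every point of $\Omega$. It is uniquely solvable because $(I+\tau_k\sigma^2A_{kk})^{-1}$ is bounded on $[0,L]$.

Suppose that only $z$, only the sequence $d$, or only a single $\xi_j$ is nonzero. Then the bounds in (13) for each $|u_k|$ and for the sum can be squared and integrated over $\Omega$. Linearity and the triangle inequality give (15). Inequality (30) is quadratic and can be integrated directly.

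Now let $f_j=0$ for $j\ge l$. Where $\sigma>0$, (13) and $\inf\tau_k>0$ give $u_k\to0$. Where $\sigma=0$, the sequence $u_k$ converges because $U_k$ and $A_{kj}$ do. Moreover, $|u_k|\le M(|z|+\sum_{j<l}\tau_j|f_j|)$, and this majorant lies in $L^2(\Omega)$. By dominated convergence, $\mathcal L(z,f)_k$ converges in norm.
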